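# Static search for k false coins up to a bounded number of tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** An unknown $k$-element subset of an $n$-element set is to be identified by tests fixed in advance, each of which gives the number of unknown elements in the tested set. The unknown subset is uniformly distributed, and an error probability $\varepsilon$ is allowed. For every fixed $k\ge2$ and $0<\varepsilon<1$ we determine the least number of tests up to an additive constant depending only on $k$ and $\varepsilon$. It has the form $a\log n+b\sqrt{\log n}+O(1)$ with explicit $a$ and $b$. In particular, no strategy saves more than a bounded number of tests over random ones.

## 1. Introduction

We look for an unknown $k$-element set $T\subset\{1,\dots,n\}$. A *static strategy* of length $N$ is a sequence of $N$ subsets, and its result is the vector of the sizes of their intersections with $T$. Its error probability is the proportion of $k$-sets that share their result with another $k$-set. Let $f(n,k,\varepsilon)$ be the least length of a strategy with error probability at most $\varepsilon$. For fixed $k$ and $0<\varepsilon<1$, Sebő (1985) proved
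$$\frac{2k}{1+\log_2\pi k}\le\liminf_{n\to\infty}\frac{f(n,k,\varepsilon)}{\log_2n}\le\limsup_{n\to\infty}\frac{f(n,k,\varepsilon)}{\log_2n}\le\frac{2k}{\log_2\pi k}.$$

We need some notation. Logarithms without a base are natural, and $\Phi$ is the standard normal distribution function. Let $b_r$ be the distribution of a sum of $r$ independent fair signs $\pm1$, and let $h_r$ be its entropy. Put $\theta=-\log b_k$. Under $b_k$ this function has mean $h=h_k$; we denote its variance by $V$. For $k\ge2$ we have $V>0$.

**Theorem 1.** *For fixed $k\ge2$ and $0<\varepsilon<1$,*
$$f(n,k,\varepsilon)=\frac{k\log n}{h}+\Phi^{-1}(1-\varepsilon)\sqrt{\frac{Vk\log n}{h^3}}+O(1).$$

For example,
$$f(n,2,\varepsilon)=\tfrac43\log_2n+\tfrac{2}{3\sqrt3}\,\Phi^{-1}(1-\varepsilon)\sqrt{\log_2n}+O(1).$$

The first term belongs to the theory of screening experiments of Malyutov and Mateev (see Malyutov, 1978; D'yachkov, 2004). Finer estimates have been obtained for the closely related adder multiple-access channel. Effros, Kostina and Yavas (2018) attain the second term by random coding, with a remainder corresponding to $O(\log\log n)$ tests. For two senders, Kosut (2020) proved a converse with a second term of the right order, and Yavas and Tan (2026) found its exact coefficient. The latter is the closest earlier result. It corresponds to the case $k=2$ of Theorem 1 with remainder $o(\sqrt{\log n})$. Our contribution is the bounded remainder, for every fixed $k\ge2$.

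Represent a strategy by an $N\times n$ matrix, with entry $+1$ if the element belongs to the test and $-1$ otherwise. Knowing the result is equivalent to knowing the sum of the $k$ columns indexed by $T$. The lower estimate thus becomes a statement about sums.

**Theorem 2.** *For $k\ge2$ and $0<\beta<1$ there is a constant $C=C(k,\beta)$ with the following property. If the $k$-element subsets of a nonempty set $\mathcal C\subset\{\pm1\}^N$ have at least $(\beta-1/N)|\mathcal C|^k/k!$ different sums, then*
$$k\log|\mathcal C|\le Nh-\Phi^{-1}(\beta)\sqrt{NV}+C.$$

Three devices in the proof appear in Yavas and Tan (2026): a partition into sub-Gaussian cells, a subcode on which success is nearly independent of product events, and a relative entropy bound conditional on success. To reach a bounded remainder we need a normal approximation with error of order $N^{-1/2}$. We get it by bounding polynomials of every degree in the sum of the columns, and transferring these bounds to a single column. High frequencies are treated by the encoding method of Rao and Yehudayoff (2018).

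Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $k$, on $\varepsilon$ or $\beta$, and on constants in the hypotheses. We take $N$ large. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\nu$ for the $L^\nu$ norm of a random variable.

## 2. Proof of Theorem 1

We begin with the upper estimate, using the random construction of Erdős and Rényi as in Sebő (1985). Put $z=\Phi^{-1}(1-\varepsilon)$, and let $N$ be least with
$$Nh-z\sqrt{NV}\ge k\log n+D,$$
where $D$ is a large constant. Fill the matrix with independent fair signs.

If $T$ is not determined, then for some nonempty $I\subset T$ the sum $Y_I$ of the columns in $I$ equals a sum of $|I|$ columns outside $T$. Let $Z_I=-\sum_{j\le N}\log b_{|I|}(Y_{I,j})$. Conditioning on the columns in $T$, we see that the expected error probability is at most
$$\sum_{\emptyset\ne I\subset T}E\min(1,n^{|I|}e^{-Z_I}).\tag{1}$$

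The difference $h_r-h_{r-1}$ is the mutual information between a sum of $r$ fair signs and one of its terms. It is positive, nonincreasing by data processing, and smaller for $r=2$ than for $r=1$. Hence
$$h_{k-1}<h,\qquad h_r>rh/k\quad(0<r<k).\tag{2}$$
By Hoeffding's inequality, the terms of (1) with $I\ne T$ are therefore at most $e^{-cN}$.

By the Berry–Esseen theorem, $Z_T$ lies in any given unit interval with probability at most $C/\sqrt N$. So the remaining term is at most
$$P(Z_T\le k\log n)+\frac C{\sqrt N}\le\Phi\Big(-z-\frac D{\sqrt{NV}}\Big)+\frac{C}{\sqrt N}.$$
For large $D$, (1) is below $\varepsilon$. Solving for $N$ gives the upper estimate.

*Proof of the lower estimate.* Take a strategy of length $N=f(n,k,\varepsilon)=O(\log n)$, and let $\mathcal C$ be the set of its distinct columns. There are at least $(1-\varepsilon)\binom nk$ different results, and at most $n^{k-1}$ of them are sums with a repeated vector. Thus the $k$-subsets of $\mathcal C$ have at least $(1-\varepsilon-O(1/n))n^k/k!$ different sums. In particular $cn\le|\mathcal C|\le n$. Theorem 2 gives $k\log n\le Nh-z\sqrt{NV}+C$, and we solve for $N$ again. ∎

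## 3. Proof of Theorem 2

For each sum choose one $k$-subset having that sum, and let $G\subset\mathcal C^k$ consist of all orderings of the chosen subsets. Then $G$ is symmetric, its density is at least $\beta-1/N$, and each vector is the sum of at most $k!$ members of $G$. Lemmas 3–7 use only this last property of $G$. Put
$$\Psi(x)=\Phi\big((Nh-x)/\sqrt{NV}\big).$$
We shall cut $\mathcal C^k$ into product sets and compare the density of $G$ in each with a value of $\Psi$.

### Boxes

**Lemma 1.** *There is $\delta=\delta(k)\in(0,1/(4k)]$ such that a sum of $k$ independent signs with vector of means $m$ has entropy at most $h-4\delta|m|^2$.*

*Proof.* For independent fair signs $x_a$, let $\kappa=E[x_1x_2\theta(x_1+\dots+x_k)]$. With $B$ binomial $(k-2,\frac12)$,
$$\kappa=\tfrac14E\log\Big[\Big(1+\frac1{B+1}\Big)\Big(1+\frac1{k-1-B}\Big)\Big].$$
The logarithm is a second difference of $\theta$, so $\theta$ is strictly convex. Since $E(B+1)^{-1}<2/(k-1)$, we have $0<\kappa<1/(k-1)$.

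The entropy in question is the mean of $\theta$ minus the relative entropy with respect to $b_k$. Near $m=0$ it equals
$$h+\kappa\sum_{a<a'}m_am_{a'}-\frac1{2k}\Big(\sum_am_a\Big)^2+O(|m|^3).$$
The quadratic form has eigenvalues $-\kappa/2$ and $((k-1)\kappa-1)/2$, both negative. Finally, the entropy of a sum of independent Bernoulli variables is jointly concave in their parameters (Hillion and Johnson, 2017). This extends the estimate along rays to all of $[-1,1]^k$. ∎

For nonempty $A\subset\mathcal C$ let $m(A)$ be the mean of its vectors, and put $s(A)=\log|A|+\delta|m(A)|^2$. Call $A$ *concentrated* if
$$\delta|m(A')-m(A)|^2\le1+\log(|A|/|A'|)\qquad\text{for all }\emptyset\ne A'\subset A.$$

**Lemma 2.** *Every nonempty $B\subset\mathcal C$ has a partition into concentrated sets with the following property. For each real $x$, the union $U$ of the parts with $s(A)<x$ is empty or satisfies $s(U)<x$. In particular $|U|<e^x$.*

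*Proof.* Take a partition maximizing $\sum_A|A|s(A)$. Merging the parts in $U$ does not increase this sum, which proves the assertion about $U$. Neither does splitting off from a part $A$ a subset $A'$ of proportion $\rho$. Hence
$$\delta\rho|m(A')-m(A)|^2\le-\rho\log\rho-(1-\rho)\log(1-\rho)\le\rho(1-\log\rho).\qquad∎$$

A *box* is a product $\mathbf A=A_1\times\dots\times A_k$ of nonempty subsets of $\mathcal C$. Given a box, let $(X_1,\dots,X_k)$ be uniform on it, and write
$$m_a=m(A_a),\qquad \xi_a=X_a-m_a,\qquad Y=\sum_aX_a,\qquad\eta=Y-EY,$$
$$\mu_j^2=\sum_am_{aj}^2,\qquad\mu^2=\sum_{j\le N}\mu_j^2,\qquad p=P(G),\qquad\ell=\log|\mathbf A|,\qquad s=\sum_as(A_a)=\ell+\delta\mu^2.$$
Let $X_a^*=m_a+\xi_a^*$ be further independent sign vectors, each with independent coordinates and mean $m_a$.

Suppose the sides are concentrated. For a unit vector $w$ and $x>0$, the definition applied to $A'=\{\langle w,\xi_a\rangle\ge x\}$ shows that this event has probability at most $e^{1-\delta x^2}$. Hence
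$$Ee^{\langle w,\xi_a\rangle}\le e^{C|w|^2}\qquad(w\in\mathbb R^N).\tag{3}$$
The same holds for $\xi_a^*$ and $\eta$.

Let $U=\sum_jg_j(X_{1j},\dots,X_{kj})$ with $|g_j|\le K$. If we expose $X_1,\dots,X_k$ in turn, the martingale differences have the form $\langle w,\xi_a\rangle$, with $w$ determined by the past and $|w_j|\le K$. Thus
$$Ee^{t(U-EU)}\le e^{CK^2t^2N}.\tag{4}$$
This remains true if some of the vectors are starred.

Finally, put $\Pi(u,x)=\prod_j(1+u_jx_j)$, and let $\Pi_r$ be its part of degree $r$ in $u$. From $|1+y|\le e^{\operatorname{Re}y+|y|^2/2}$, (3) and Cauchy's estimate we get, for $\xi=\xi_a$ or $\xi=\eta$,
$$\|\Pi(u,\xi)\|_2\le e^{C|u|^2},\qquad\|\Pi_r(u,\xi)\|_2\le(C|u|^2/r)^{r/2}\qquad(u\in\mathbb C^N,\ r\ge1).\tag{5}$$

On the support of $b_k$ define measures $\pi_j$ of mass at most 1, and an associated sum $Z$, by
$$\pi_j(y)=(1-\delta\mu_j^2)P(Y_j=y)+\tfrac12\delta\mu_j^2b_k(y),\qquad\theta_j=-\log\pi_j,\qquad Z=\sum_j\theta_j(Y_j).$$
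Considering $\mu_j\le\frac12$ and $\mu_j>\frac12$ separately, we find $0\le\theta_j\le C$ and $|\theta_j-\theta|\le C\mu_j$. Lemma 1 and the property of $G$ give
$$EZ\le Nh-2\delta\mu^2,\qquad P(G,\,Y=y)\le k!\,e^{-\ell}.\tag{6}$$
Let $Z^*$ be $Z$ computed from the starred vectors. It has the same mean as $Z$.

Call a box *admissible* if its sides are concentrated, $s\ge Nh-K\sqrt N$ and $\mu^2\le K\sqrt N$, where $K$ is a fixed constant. Then $\ell\ge Nh-C\sqrt N$, and only $O(\sqrt N)$ of the $\mu_j$ exceed any fixed positive number.

**Lemma 3.** *(a) A box with concentrated sides, $p\ge c$ and $s\ge Nh-C\sqrt N$ has $\mu^2=O(\sqrt N)$.*

*(b) In an admissible box,*
$$P(G,\,Z\le\ell)\le\frac C{\sqrt N},\qquad\sup_x\Big|P(Z^*>x)-\Phi\Big(\frac{EZ-x}{\sqrt{NV}}\Big)\Big|\le\frac{C(1+\mu)}{\sqrt N}.$$
*At $x=\ell$ the normal term is at most $\Psi(s+\delta\mu^2)$.*

*Proof.* (a) At most $e^x$ vectors $y$ have $Z(y)\le x$. By (4) we can choose $x=EZ+C\sqrt N$ with $P(Z>x)\le p/2$. Then (6) gives $p/2\le k!\exp(Nh-s-\delta\mu^2+C\sqrt N)$.

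(b) Under the normalized product of the $\pi_j$, the variable $Z$ is a sum of bounded independent terms, with variance at least $cN$. By Berry–Esseen, unit intervals have probability at most $C/\sqrt N$. Hence at most $Ce^x/\sqrt N$ vectors $y$ have $x-1<Z(y)\le x$. Summing over $x=\ell,\ell-1,\dots$ proves the first inequality. The second is Berry–Esseen again, since $\operatorname{Var}Z^*=NV+O(\mu\sqrt N)$. The last assertion follows from (6). ∎

### Polynomials

A *form* of degree $r$ is a polynomial $Q(x)=\sum_{|J|=r}Q_Jx^J$, where $x^J=\prod_{j\in J}x_j$. Let $|Q|$ be the Euclidean norm of its coefficients. For a real or complex random vector $\zeta$ put
$$\sigma_r(\zeta)=\sup_{|Q|\le1}\|Q(\zeta)\|_2,$$
the supremum being over complex forms of degree $r$. Real forms suffice when $\zeta$ is real. We have $\sigma_0=1$ and $\sigma_r(\xi_a^*)\le1$.

The number $\sigma_r(\xi_a)^2$ is the operator norm of the matrix $(E\xi_a^J\xi_a^{J'})$. Bounding it by the Hilbert–Schmidt norm and using (5) with an independent copy $\xi_a'$, we get for a concentrated side
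$$\sigma_r(\xi_a)\le\big(E\,\Pi_r(\xi_a',\xi_a)^2\big)^{1/4}\le C^rN^{r/4}.\tag{7}$$

On $G$ a better estimate holds for the sum. Put $\omega_0=1$ and
$$\omega_r=\min\big(N^{(r-1)/4},N^{3r/16}\big)\qquad(r\ge1).$$
Note that $\omega_r\omega_{r'}\le\omega_{r+r'}$.

**Lemma 4.** *In an admissible box, $\|1_GQ(\eta)\|_2\le C^r\omega_r|Q|$ for every form $Q$ of degree $r\ge1$.*

*Proof.* Let $w\ge0$ be a random variable vanishing off $G$, with $\|w\|_2=1$. Put $F(u)=E[w\,\Pi(u,\eta)]$, and let $F_r$ be its part of degree $r$. By duality it suffices to prove $|F_r|\le C^r\omega_r$.

Complete $\pi_j$ to a probability measure by adding mass $\frac12\delta\mu_j^2$ at $2EY_j$. The resulting measure has mean $EY_j$. Let $\zeta+EY$ have the product of these laws. The coordinates of $\zeta$ are independent, centred and bounded by $2k$. Put $\nu=\sqrt N$. For any function $g$, Hölder's inequality, (4) and (6) give
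$$E[w|g(\eta)|]\le\big\|e^{(Z-Nh)/\nu}\big\|_4\,\big(E[1_G|g(\eta)|^\nu e^{Nh-Z}]\big)^{1/\nu}\le C(k!\,e^{Nh-\ell})^{1/\nu}\|g(\zeta)\|_\nu\le C\|g(\zeta)\|_\nu.\tag{8}$$

*Degrees $r\le3$.* By (5), $|F_r(u)|\le C$ on the unit ball. This settles $r=1$. For $r=2,3$ we use Theorem 1.4 of Adamczak and Wolff (2015). For a form of fixed degree with symmetric coefficient tensor $M$, in independent, centred, uniformly bounded variables, it gives
$$\|F_r(\zeta)\|_\nu\le C\sum_{\mathcal P}\nu^{|\mathcal P|/2}\|M\|_{\mathcal P}.$$
Here $\mathcal P$ runs over the partitions of the $r$ indices, and $\|M\|_{\mathcal P}$ is the largest pairing of $M$ with a product of unit tensors, one for each block.

For one block this norm is at most $|F_r|$. For $r$ blocks it is at most $C$, by polarization. For $r=3$ and two blocks it is therefore at most $C\sqrt N$. Since $|F_r|^2=E[wF_r(\eta)]$, (8) yields
$$|F_2|^2\le C(\sqrt\nu\,|F_2|+\nu),\qquad|F_3|^2\le C(\sqrt\nu\,|F_3|+\nu\sqrt N+\nu^{3/2}).$$
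Thus $|F_2|\le CN^{1/4}$ and $|F_3|\le CN^{1/2}$.

*Degrees $r\ge4$.* Let $\lambda=N^{-3/8}$, and let $u=\lambda x$ with $x\in[-2k,2k]^N$. Then $0<\Pi=\Pi(u,\eta)\le e^{\langle u,\eta\rangle}$, and
$$\partial_jF=E[w\Pi\eta_j]+O(|u_j|F).$$
For a unit vector $v$ and $t=1+|u|$, Jensen's inequality and (3) give
$$\exp\big(tE[w\Pi\langle v,\eta\rangle]/F\big)\le E[w\Pi e^{t\langle v,\eta\rangle}]/F\le e^{Ct^2}/F.$$
Since $F\log(1/F)\le1$, it follows that $|\nabla F|\le C(1+|u|)(1+F)$.

Put $g(x)=\log(1+F(\lambda x))$. The function $F$ is affine in each coordinate, and $|\partial_jF|\le CF$. So changing $x_j$ changes $g$ by at most $C\lambda|\partial_jF|/(1+F)$. At every point, the squares of these bounds add up to at most
$$v_0=C\lambda^2(1+\lambda^2N)\le C/\nu.$$
Under this condition $P(g(\zeta)>Eg(\zeta)+y)\le e^{-y^2/(2v_0)}$ for $y>0$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.7). Also $Eg(\zeta)\le\log(1+Ew)\le\log2$. Hence $\|e^{g(\zeta)}\|_\nu\le C$, and (8) gives
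$$\sum_r\lambda^r|F_r|^2=E[wF(\lambda\eta)]\le C.$$
Therefore $|F_r|\le CN^{3r/16}$. ∎

### Replacing one vector

Following Lindeberg's method, we pass from $Z$ to $Z^*$ one vector at a time. Let $Z^{(a)}$ be $Z$ with $X_1,\dots,X_a$ starred. Fix $a$, condition on $X_1^*,\dots,X_{a-1}^*,X_{a+1},\dots,X_k$, and let $S$ be their sum. Up to a common shift, $Z^{(a-1)}$ and $Z^{(a)}$ equal $\langle v,\xi_a\rangle$ and $\langle v,\xi_a^*\rangle$, where
$$v_j=\tfrac12\big(\theta_j(S_j+1)-\theta_j(S_j-1)\big).$$
Let $\chi(t)$ and $\chi^*(t)$ be the conditional characteristic functions of these two inner products.

Since $\theta$ is strictly convex, there is $c_0\in(0,\frac12)$ such that for $\mu_j\le c_0$ the $k$ possible values of $v_j$ differ pairwise by at least $c$. In an admissible box, the conditional variance $W=\sum_j(1-m_{aj}^2)v_j^2$ of $\langle v,\xi_a^*\rangle$ therefore has mean at least $cN$. By (4),
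$$W\ge cN\quad\text{and}\quad|\chi^*(t)|\le e^{-ct^2N}\ \ (|t|\le t_0),\qquad\text{except with probability at most }e^{-cN}.\tag{9}$$
Here and below $t_0>0$ is a sufficiently small constant.

Put $F_a(u)=E\,\Pi(u,\xi_a)$. Its part $F_{a,r}$ of degree $r$ satisfies $|F_{a,r}|\le\sigma_r(\xi_a)$, and $F_{a,1}=0$. Write $\bar\sigma_r=\max(1,\sigma_r(\xi_1),\dots,\sigma_r(\xi_k))$.

**Lemma 5.** *For $|t|\le t_0$ we have $\chi(t)=\chi^*(t)F_a(u)$, where the random vector $u=u(t,S)$ satisfies $|u_j|\le C|t|$ and*
$$\sigma_r(u)\le(C|t|)^r\max_{r_0+\dots+r_{k-1}=r}\mu^{r_0}\bar\sigma_{r_1}\cdots\bar\sigma_{r_{k-1}}.$$

*Proof.* For a sign $x$, the quantity $e^{itv_jx}$ is a fixed multiple of $1+u_j(x-m_{aj})$, where
$$u_j=\frac{i\tan tv_j}{1+im_{aj}\tan tv_j}.$$
This gives the identity.

Expand $u_j$ as a multi-affine polynomial in the centred $j$-th coordinates of the other $k-1$ vectors. The coefficients are $O(|t|)$, and the constant term is $Eu_j$. If $\mu_j=0$, then $u_j$ is an odd function of the symmetric variable $S_j$. In general $v_j$, $m_{aj}$ and the law of $S_j$ differ from this case by $O(\mu_j)$. Hence $|Eu|\le C|t|\mu$, and $\sigma_r(Eu)\le(C|t|\mu)^r$.

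Now suppose $\xi$ is independent of $(\alpha,\alpha')$ and $|\alpha_j|\le K$. With coordinatewise products,
$$Q(\alpha\xi+\alpha')=\sum_J\alpha^J\xi^J\,\partial_JQ(\alpha'),\qquad\sum_{|J|=l}|\partial_JQ|^2=\binom rl|Q|^2.$$
Integrating first over $\xi$, we obtain
$$\sigma_r(\alpha\xi+\alpha')\le\sum_{l=0}^r\binom rl^{1/2}K^l\sigma_l(\xi)\,\sigma_{r-l}(\alpha').$$
Apply this $k-1$ times, removing one vector from $u$ each time. ∎

### A first estimate

The next lemma serves only to show that $G$ is evenly spread in $\mathcal C^k$. For $k=2$ it corresponds to the converse of Yavas and Tan.

**Lemma 6.** *Every box satisfies $p\le\Psi(\ell)+o(1)$ as $N\to\infty$, uniformly in $\mathcal C$, $G$ and the box.*

*Proof.* Let $\Delta$ be the maximum of $p-\Psi(s)$ over boxes with concentrated sides. Partitioning the sides of an arbitrary box by Lemma 2 gives
$$p\le\max(\Delta,0)+\Psi(\ell-k\log N)+k/N.$$
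So it suffices to exclude a sequence of examples with $N\to\infty$ and $\Delta\ge c$. In such examples take a box $\mathbf A$ attaining $\Delta$. It has $p\ge c$ and $\Psi(s)\le1-c$, so it is admissible by Lemma 3(a). We work in this box.

*Step 1: $G$ is nearly independent of products.* Let $\mathbf B\subset\mathbf A$ be a box, and partition its sides by Lemma 2. Let $U_a$ be the union of those parts $A$ of the $a$-th side with $s(A)<s(A_a)-N^{1/3}$. Then $|U_a|<|A_a|/N$. Otherwise the concentration of $A_a$ would give $s(U_a)\ge s(A_a)-CN^{1/4}\sqrt{\log N}$, contrary to Lemma 2.

By maximality, $G$ has density at most $\Delta+\Psi(s-kN^{1/3})=p+o(1)$ in each box formed from the other parts. Thus $P(G\cap\mathbf B)\le pP(\mathbf B)+o(1)$. The complement of $\mathbf B$ is a disjoint union of fewer than $2^k$ boxes, so the reverse inequality holds too. By linearity and truncation,
$$E\Big[(1_G-p)\prod_ag_a(X_a)\Big]=o(1)\qquad\text{uniformly for }\|g_a\|_2\le C.\tag{10}$$

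*Step 2: $|F_{a,2}|=o(\sqrt N)$.* Conditionally on $G$, the entropy of $Y$ is at least $\ell+\log(p/k!)\ge Nh-o(N)$. By (4), the conditional mean of $\sum_j\theta(Y_j)$ is $Nh+o(N)$. The conditional law of $Y$ therefore has relative entropy $o(N)$ with respect to $b_k^{\otimes N}$. By the chain rule and Pinsker's inequality, for all but $o(N)$ indices $j$ the law of $Y_j$ given $G,Y_1,\dots,Y_{j-1}$ is within $o(1)$ of $b_k$ in mean square.

Fix such a $j$, and let $w$ be a real vector with $|w|\le1$, supported on the coordinates before $j$. Cauchy–Schwarz, (3) and then (10) give, uniformly in $j$ and $w$,
$$E\big[e^{\langle w,\eta\rangle}\big(1_{\{Y_j=y\}}-b_k(y)\big)\big]=o(1)\qquad\text{for every }y.$$
Under the probability measure with density proportional to $e^{\langle w,\eta\rangle}$, the signs $X_{1j},\dots,X_{kj}$ are still independent, and their sum has law $b_k+o(1)$. By Lemma 1 their means are $o(1)$. Thus $E[X_{aj}e^{\langle w,\xi_a\rangle}]=o(1)$ uniformly in $w$.

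The second directional derivatives in $w$ are bounded by (3), so the gradient at $w=0$ is $o(1)$. This says that $\sum_{l<j}(E\xi_{aj}\xi_{al})^2=o(1)$. For the remaining indices $j$ the same sum is at most $C$, by (3). Summing over $j$ proves the claim.

*Step 3: $Z$ is asymptotically normal.* Fix $a$ and a real $\tau$, and take $u$ from Lemma 5 with $t=\tau/\sqrt N$. Constants in this step may depend on $\tau$. By (7), $\sigma_r(u)\le C^rN^{-r/4}$.

Define the polynomial $F_G(x)=E[1_G\Pi(x,\eta)]$. By Lemma 4 its part of degree $r\ge1$ has norm at most $C^r\omega_r$. Hence $F_{G,r}(u)\to0$ in $L^2$ for each fixed $r\ge1$. By Step 2 also $F_{a,2}(u)\to0$ in $L^2$. Choose events of probability tending to 1 on which each of these convergences is uniform, and take any sequence of values of $u$ from these events. By (5), $F_G(\lambda u)-p\to0$ for every complex $\lambda$.

For deterministic $x$ with $|x_j|\le C/\sqrt N$,
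$$\Pi(x,\eta)=\exp\Big(-\sum_jx_j^2\sum_{a'<a''}\xi_{a'j}\xi_{a''j}+O(N^{-1/2})\Big)\prod_{a'}\Pi(x,\xi_{a'}).$$
The exponent is bounded, and it tends to 0 in $L^2$ by (4). So (10) gives $F_G(x)=p\prod_{a'}F_{a'}(x)+o(1)$. Consequently $\prod_{a'}F_{a'}(\lambda u)\to1$.

We now argue as in Cramér's decomposition theorem. Each factor is bounded by $e^{C|\lambda|^2}$. Every subsequential limit of $\lambda\mapsto F_a(\lambda u)$ is therefore an entire function of order at most 2 without zeros, and so is the exponential of a quadratic. At 0 its value is 1 and its first two derivatives vanish, so it is identically 1. By Montel's theorem $F_a(u)\to1$.

It follows that $E|\chi(t)-\chi^*(t)|\to0$ for every $a$ and $\tau$. By Lemma 3(b), $(Z-EZ)/\sqrt{NV}$ is asymptotically standard normal, and
$$p\le P(Z>\ell)+o(1)\le\Psi(s)+o(1).$$
This contradicts $\Delta\ge c$. ∎

### The sharp estimate

**Lemma 7.** *If an admissible box satisfies $\bar\sigma_r\le C^r\sqrt{r!}\,\omega_r$ for all $r$, then*
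$$p\le\Psi(s+\delta\mu^2)+C(1+\mu)/\sqrt N.$$

*Proof. Low frequencies.* Let $t=\tau/\sqrt N$ with $|\tau|\le\log N$. Since $\mu\le CN^{1/4}$, Lemma 5 gives $\sigma_r(u)\le(C|t|)^r\sqrt{r!}\,(1+\mu)N^{(r-1)/4}$ for $r\ge1$. Hence
$$\|F_{a,r}(u)\|_2\le\bar\sigma_r\sigma_r(u)\le\frac{1+\mu}{\sqrt N}\,(C|\tau|)^r\,r!\,\min\big(1,N^{-(r-4)/16}\big).$$
Use this for $2\le r\le\log^3N$. For larger $r$ use the bound $(C\tau^2/r)^{r/2}$ from (5). Summing, we get
$$\|F_a(u)-1\|_2\le C(1+\mu)(\tau^2+\tau^4)/\sqrt N.$$
By (9), $\|\chi^*(t)\|_2\le2e^{-c\tau^2}$. Therefore, for every $a$,
$$\int_{|t|\le N^{-1/2}\log N}E|\chi(t)-\chi^*(t)|\,\frac{dt}{|t|}\le\frac{C(1+\mu)}{\sqrt N}.\tag{11}$$

*High frequencies.* Take $a=1$ and a small constant $\gamma>0$. Let $\mathcal E$ be the event, determined by $X_2,\dots,X_k$, that the inequalities in (9) hold and
$$P(G\mid X_2,\dots,X_k)\ge1/N,\qquad\prod_jb_{k-1}(S_j)\ge e^{-N(h_{k-1}+\gamma)}.$$
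By (4), $P(G\setminus\mathcal E)\le2/N$. We claim that
$$E\big[1_{\mathcal E}|\chi(t)|^2\big]\le Ce^{-ct^2N}\qquad(|t|\le t_0).\tag{12}$$

Fix $t\ne0$. Let $\gamma_j$ be the smaller of the two probabilities of $X_{1j}=\pm1$ given the earlier coordinates of $X_1$. Lemma 4 of Rao and Yehudayoff (2018), valid for any random sign vector and any fixed real $v$, states that
$$|\chi(t)|^2\le E_{X_1}\prod_j\big(1-\gamma_j\sin^2(\varphi_j+tv_j)\big),\tag{13}$$
where the phase $\varphi_j$ is determined by the coordinates of $X_1$ before $j$ and those of $v$ after $j$. If $\mu_j\le c_0$, the values of $v_j$ are bounded and separated. So $\sin^2(\varphi_j+tv_j)\ge ct^2$ for every value of $S_j$ except possibly one, $\hat S_j$, which is determined by $\varphi_j$.

Call $j$ *free* if $\gamma_j\ge\gamma$. Call it *exceptional* for the pair $(X_1,S)$ in each of the following cases:

1. $\mu_j>c_0$;
2. $j$ is not free and $X_{1j}$ takes its less likely value;
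3. $j$ is free, $\mu_j\le c_0$ and $S_j\ne\hat S_j$.

There are $O(\sqrt N)$ indices of the first kind. By Azuma's inequality there are at most $2\gamma N$ of the second kind, except with probability $e^{-cN}$. If there are at least $\gamma N$ of the third kind, the product in (13) is at most $e^{-ct^2N}$. It remains to bound the probability that $\mathcal E$ holds and at most $4\gamma N$ indices are exceptional.

Fix the exceptional set $U$, and generate a pair at random as follows, stopping if a step is undefined. First generate $X_1$ from left to right, using a fair sign if $j$ is free or in $U$, and the likelier value otherwise. Then generate $S$ from right to left, using $\hat S_j$ if $j$ is free and not in $U$, and a sample from $b_{k-1}$ otherwise.

Since $b_{k-1}\le\frac12$, each pair with exceptional set $U$ appears with probability at least $2^{-|U|}\prod_jb_{k-1}(S_j)$. By (2), for small $\gamma$ the number of pairs in question is therefore at most
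$$e^{N(h_{k-1}+\gamma)}\sum_{r\le4\gamma N}2^r\binom Nr\le e^{N(h_{k-1}+h)/2}.$$

Each value of $S$ comes from at most $k!\,N$ tuples $(X_2,\dots,X_k)$ in $\mathcal E$. Indeed, each such tuple extends to at least $|A_1|/N$ members of $G$, and all their sums lie in $A_1+S$. The required probability is thus at most $k!\,Ne^{N(h_{k-1}+h)/2-\ell}\le e^{-cN}$. This proves (12).

*Smoothing.* For distribution functions $R,R^*$ with characteristic functions $\hat R,\hat R^*$, Esseen's inequality (Petrov, 1975, Chapter V) gives
$$\sup|R-R^*|\le C\int_{-t_0}^{t_0}|\hat R-\hat R^*|\,\frac{dt}{|t|}+C\sup_x\big(R^*(x+1)-R^*(x)\big).$$
Apply it first to the conditional laws of $Z$ and $Z^{(1)}$, on $\mathcal E$. The last term is $O(N^{-1/2})$ by Berry–Esseen. Averaging and using (9), (11) and (12), we get
$$P(\mathcal E,\,Z>\ell)\le P(Z^{(1)}>\ell)+C(1+\mu)/\sqrt N.$$

Apply it next to the unconditional laws of $Z^{(1)}$ and $Z^*$. By (9), both characteristic functions are at most $2e^{-ct^2N}$ in modulus on $[-t_0,t_0]$. At low frequencies we sum (11) over $a=2,\dots,k$. Hence
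$$P(Z^{(1)}>\ell)\le P(Z^*>\ell)+C(1+\mu)/\sqrt N.$$
Finally $p\le P(G,Z\le\ell)+P(G\setminus\mathcal E)+P(\mathcal E,Z>\ell)$, and Lemma 3(b) completes the proof. ∎

### Conclusion of the proof

Put $L=Nh-\Phi^{-1}(\beta)\sqrt{NV}$, so that $\Psi(L)=\beta$. If Theorem 2 fails, there is a sequence of examples with $N\to\infty$ and $k\log|\mathcal C|\ge L+D$, where $D\to\infty$.

Replace $\mathcal C$ by a subset $B$ maximizing $|G\cap B^k|-\frac\beta2|B|^k$, and $G$ by $G\cap B^k$. Comparison with $B=\mathcal C$ shows that a constant proportion of $\mathcal C$ is kept and that the density of $G$ does not decrease. Comparison with $B\setminus\{x\}$ and the symmetry of $G$ then give:

(i) *For every $x\in\mathcal C$, at least a proportion $\beta/3$ of the tuples $(x,x_2,\dots,x_k)$ belong to $G$.*

Decreasing $D$, we may still assume $k\log|\mathcal C|\ge L+D$ and $D\to\infty$, and also $D\le\log N$.

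By Lemma 6, $G$ has density at most $\beta+o(1)$ in every box that fills at least $1/N$ of $\mathcal C^k$. The complement of any $B^k$ is a disjoint union of fewer than $2^k$ boxes, and the total density of $G$ is at least $\beta-1/N$. With $\rho=\beta/(20k)$ this gives:

(ii) *If $B\subset\mathcal C$ and $|B|\ge\rho|\mathcal C|$, then $|G\cap B^k|\ge\frac12\beta\rho^k|\mathcal C|^k$.*

Partition $\mathcal C$ by Lemma 2, and put $d(A)=\max(0,\log|\mathcal C|-s(A))$. For $x\ge0$, the parts with $d(A)>x$ cover a proportion at most $e^{-x}$ of $\mathcal C$. So the average of $d$, weighted by size, is at most 1.

Call a part *large* if $d(A)\le\log N$, and call a box large if all its sides are large parts. Large parts cover all but $1/N$ of $\mathcal C$, and a large box satisfies
$$s\ge L+D-\sum_ad(A_a)\ge Nh-C\sqrt N.\tag{14}$$
By (i), each large part $A$ is a side of a large box with $p\ge\beta/4$. Lemma 3(a) gives $|m(A)|^2\le C\sqrt N$. Hence *every* large box is admissible.

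**Lemma 8.** *Let $g$ be a real function on the union of the large parts, and let $\Gamma$ be the maximum of $\|1_G\sum_ag(X_a)\|_2$ over large boxes. Then the mean of $g^2$ on each large part is at most $C\Gamma^2$.*

*Proof.* By (ii), if $K$ is a sufficiently large constant, each of the sets $\{g>K\Gamma\}$ and $\{g<-K\Gamma\}$ has fewer than $\rho|\mathcal C|$ elements. Otherwise the members of $G$ inside its $k$-th power would contradict the definition of $\Gamma$.

Fix $x$ in a large part. By (i), a proportion at least $\beta/3-2k\rho-k/N\ge\beta/5$ of the tuples $(x,x_2,\dots,x_k)$ belong to $G$, have all entries in large parts, and satisfy $|g(x_a)|\le K\Gamma$ for $a\ge2$. For these tuples,
$$g(x)^2\le2\big(g(x)+g(x_2)+\dots+g(x_k)\big)^2+2(kK\Gamma)^2.$$
Average over them, and then over $x$ in the part. ∎

We now verify the hypothesis of Lemma 7. Let $\sigma_r$ be the maximum of $\sigma_r(X-m(A))$ over large parts $A$, with $X$ uniform on $A$. For a real form $Q$ of degree $r\ge1$ with $|Q|=1$, put $g(x)=Q(x-m(A))$ on each large part $A$.

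In a large box, $Q(\eta)-\sum_ag(X_a)$ is the sum of the parts of $Q(\xi_1+\dots+\xi_k)$ whose multidegree $(r_1,\dots,r_k)$ has all $r_a<r$. The coefficients of such a part have norm $(r!/\prod r_a!)^{1/2}$. By independence, the second-moment matrix of its monomials is a tensor product, of norm at most $\prod\sigma_{r_a}^2$. Lemmas 4 and 8 therefore give
$$\sigma_r\le C^r\omega_r+C\sum_{\substack{r_1+\dots+r_k=r\\ \text{all }r_a<r}}\Big(\frac{r!}{\prod_a r_a!}\Big)^{1/2}\prod_a\sigma_{r_a}.$$

The numbers $y_r=\sigma_r/(\sqrt{r!}\,\omega_r)$ thus satisfy $y_0=1$ and $y_r\le C^r+C\sum\prod_ay_{r_a}$, with the same range of summation. For $r\ge1$ they are majorized by the coefficients of the solution of
$$y(x)=\frac{Cx}{1-Cx}+C\big((1+y(x))^k-1-ky(x)\big),\qquad y(0)=0.$$
This solution is analytic at 0 by the implicit function theorem. So $y_r\le C^r$ with a new constant, and Lemma 7 applies to every large box.

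On the range $|x-Nh|\le C\sqrt N$, the slope of $\Psi$ lies between $-C/\sqrt N$ and $-c/\sqrt N$. Since $\Psi$ is decreasing, Lemma 7 and (14) give for every large box
$$p\le\beta+\frac{C\sum_ad(A_a)-cD-c\mu^2+C(1+\mu)}{\sqrt N}\le\beta+\frac{C+C\sum_ad(A_a)-cD}{\sqrt N}.$$
Average over the boxes of the partition. Those that are not large have total weight at most $k/N$, and $d$ has mean at most 1. We obtain
$$\beta-\frac1N\le\beta+\frac{C-cD}{\sqrt N},$$
which contradicts $D\to\infty$. ∎

## 4. Comments

The remainder in Theorem 1 cannot be replaced by a constant plus $o(1)$. Indeed, $f$ is an integer, while the main terms tend to infinity in steps tending to zero. We give no explicit bound for the remainder, because Lemma 6 is proved by compactness.

The lower estimate uses only the number of different results. Theorem 1 therefore remains true if the searcher may guess among the sets consistent with the result, and $\varepsilon$ bounds the probability of a wrong guess.

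Lemma 8 uses the fact that all $k$ columns come from one set. For an adder channel with a different codebook for each sender, our argument gives only Lemma 6, and we do not claim a bounded remainder. The proof also requires $k$ and $\varepsilon$ to be fixed, so it does not determine $f(n,k,0)$ or treat $k$ growing with $n$.
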